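# Streaming Principal Component Analysis Without Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming PCA when the learner pays the residual $\|x-Px\|^p$ of its unrounded, trace-$k$ iterate and competes with the best $k$-dimensional subspace of $\mathbb R^d$. For every $p>1$, including the usual squared error, we give a deterministic algorithm whose regret is bounded independently of the horizon $T$. For $k\le d/2$ and $T\ge k$, the minimax regret is $\Theta_p\big(k\log(1+\min\{d,T\}/k)\big)$. In high dimension we also determine, up to absolute constants, how this turns into $\sqrt{kT}$ as $p$ decreases to $1$.

## 1. Introduction

Principal component analysis (PCA) summarizes data in $\mathbb R^d$ by a $k$-dimensional subspace with small reconstruction error. In the streaming version, a learner commits to a projection before each point arrives, and is compared with the best projection in hindsight.

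The standard approach keeps an iterate in the convex hull $\mathcal C$ of the rank-$k$ projections and rounds it at random (Warmuth & Kuzmin, 2008; Arora et al., 2013). This gives regret $O(\sqrt{kT})$, which is optimal for $k\le d/2$ among learners that output projections (Nie et al., 2016). Recent work attains nearly this rate with linear memory (arXiv:2612.21107).

Marinov et al. (2018) study both the squared residual and its robust counterpart $\|x-Px\|$, and obtain regret $\sqrt{kT}$ for each. The two guarantees differ in one respect. Rounding does not preserve the robust loss, so their robust algorithm is charged the residual of the *unrounded* iterate, while its competitor remains a true subspace. This suggests a question that does not seem to have been asked. What is the regret of ordinary PCA, or of any power of the residual, when it is scored in the same way?

This scoring has a statistical meaning. A matrix in $\mathcal C$ is a linear smoother with $k$ degrees of freedom. Under isotropic noise, its excess squared residual on noisy points equals, in expectation, its excess error in recovering the clean points.

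General results give a partial answer. The squared residual is exp-concave on $\mathcal C$, so the online Newton step has regret $O(d^2\log T)$ (Hazan et al., 2007). Exponential weights over an exponentially large net of subspaces has regret $O(dk\log T)$ (Cesa-Bianchi & Lugosi, 2006). Together with $O(\sqrt{kT})$, these are the best earlier worst-case bounds we know.

Our first contribution is a dimension-free bound. It is $O(k\log(1+T/k))$ for the squared residual, and it is tight uniformly over $p\in[1,2]$. Our second and main contribution removes the horizon: for every $p>1$, one algorithm has regret $O_p(k\log(ed/k))$ on all streams of all lengths. Matching lower bounds then determine the minimax regret. Thus, for ordinary PCA, the growth of regret with $T$ is entirely the price of outputting projections. For the robust loss, $\sqrt{kT}$ is necessary even without rounding.

The closest phenomenon we know is due to Neu & Zhivotovskiy (2020). With finitely many experts, a slightly discounted option to abstain makes regret independent of $T$. Our competitors form a continuum, and locating a direction in a continuum ordinarily costs $\log T$. Removing that term is the main difficulty. Our regularizers build on the hybrid regularizers of Bubeck et al. (2018) and Zimmert et al. (2019), and on the log-determinant used for bandit PCA by Kotłowski & Neu (2019). One of our surrogate losses is a functional of Carlen & Lieb (2008).

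Section 2 sets up the problem and states the minimax rates. Sections 3 and 4 present the two algorithms, and Section 5 gives the lower bounds. Section 6 treats noisy and stochastic data, and Section 7 discusses what remains open. All proofs are in the Appendix.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. Logarithms are natural. For $1\le k<d$, let $\mathcal P_k$ be the set of rank-$k$ orthogonal projections, and let
$$\mathcal C=\{P=P^\top:\ 0\preceq P\preceq I,\ \operatorname{Tr}P=k\},\qquad \mathcal W=\{I-P:\ P\in\mathcal C\}.$$

**Online Setting.** In round $t$ the learner chooses $P^{(t)}\in\mathcal C$ and then sees $x_t$, where $\|x_t\|\le1$. Its regret is
$$R_p(T)=\sum_{t=1}^T\|x_t-P^{(t)}x_t\|^p-\min_{P\in\mathcal P_k}\sum_{t=1}^T\|x_t-Px_t\|^p .$$
For $p=1$ this is the regret $R_{\tt abs}$ of Marinov et al. (2018). Let $\mathcal R_p(d,k,T)$ be the infimum, over possibly randomized learners, of the largest expected regret on a fixed sequence. Our algorithms are deterministic, so their guarantees also hold against adaptive adversaries.

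**Theorem 2.1** (Minimax regret). *Let $d\ge2k$ and $T\ge k$.*

*(a) For every $p>1$, with constants depending only on $p$,*
$$\mathcal R_p(d,k,T)=\Theta\Big(k\log\Big(1+\frac{\min\{d,T\}}k\Big)\Big).$$

*(b) Let $p\in[1,2]$ and $\tau=\max\{1-1/p,\sqrt{k/T}\}$. If also $d\ge\tau^2T$, then, with absolute constants,*
$$\mathcal R_p(d,k,T)=\Theta\Big(\frac k\tau\log\Big(1+\frac{\tau^2T}k\Big)\Big).$$
*In particular, $\mathcal R_1(d,k,T)=\Theta(\sqrt{kT})$.*

This follows by combining Theorems 3.1, 4.2 and 5.1 with Corollary 4.3.

**Surrogate Losses.** For $p\in[1,2]$ put
$$\delta=1-1/p\in[0,\tfrac12],\qquad \mu=p(p-1)/2\in[\delta/2,1].$$
For $\|x\|\le1$ and $W\in\mathcal W$ define
$$v_x(W)=x^\top W(I-W)x,\qquad f_x(W)=\|Wx\|^p+\mu\,v_x(W),\qquad h_x(W)=\|W^{1/p}x\|^p .$$

**Lemma 2.2.** *The functions $f_x$ and $h_x$ are convex on $\mathcal W$. Both equal $\|Wx\|^p$ when $W$ is a projection.*

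The surrogates charge the competitor correctly and overcharge the learner. We use the overcharge to pay for the second-order term in the regret of online linear optimization. With $y=Wx$, we take the subgradient
$$\nabla f_x(W)=\tfrac12\big(p\|y\|^{p-2}-2\mu\big)(xy^\top+yx^\top)+\mu\,xx^\top,\tag{1}$$
whose first term is read as $0$ when $y=0$. For $p=2$, both surrogates equal $x^\top Wx$ and have gradient $xx^\top$.

## 3. Streaming PCA with Dimension-Free Regret

We put an entropy on $P=I-W$ and a log-determinant on $W$. For $\lambda\in(0,1]$ let
$$\Psi(W)=\operatorname{Tr}\big[(I-W+\lambda I)\log(I-W+\lambda I)\big]-\log\det(W+\lambda I).$$
Starting from $S_1=0$, the updates are
$$W_t=\arg\min_{W\in\mathcal W}\{\langle S_t,W\rangle+\Psi(W)\},\qquad P^{(t)}=I-W_t,\qquad S_{t+1}=S_t+\eta\nabla f_{x_t}(W_t).\tag{2}$$

**Theorem 3.1** (Dimension-free regret). *Let $p\in[1,2]$, $T\ge k$ and $\tau=\max\{\delta,\sqrt{k/T}\}$. With $\eta=\tau/144$ and $\lambda=k/(\tau^2T)$, the updates (2) satisfy*
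$$R_p(T)\le433\,\frac k\tau\log\Big(1+\frac{\tau^2T}k\Big).$$

At $p=1$ this recovers, up to a constant, Theorem 6.1 of Marinov et al. (2018). For $p>1$ the bound grows like $\sqrt{kT}$ until $T$ is about $k/(p-1)^2$, and logarithmically afterwards.

## 4. Streaming PCA with Bounded Regret

We first describe the idea informally. After $t$ observations, the uncertainty about a leading direction still costs about $1/t$ per round, and these costs sum to $\log T$. They arise from points with a component outside the current subspace. The learner can offset them by taking a little trace from its leading directions and spreading it over all the others. This lowers the loss on such points to first order. On points inside the subspace it adds only a $p$-th order loss, which can be made summable when $p>1$.

The right amount of trace to move depends on the spectrum, so we let the regularizer choose it. Fix $p\in(1,2]$. Let $\xi=U^{1/\delta}$ with $U$ uniform on $(0,1)$, and set
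$$a=(p-1)\delta/2,\qquad \epsilon_0=(k/d)^{1/\delta}.$$
For $\epsilon>0$ define
$$\Psi_\epsilon(W)=\operatorname{Tr}\big[(I-W)\log(I-W)\big]-\mathbb E_\xi\log\det(W+\epsilon\xi I)+k\log\epsilon-\frac{2k}a\Big(\frac\epsilon{\epsilon_0}\Big)^a,$$
$$\Phi_\epsilon(S)=\min_{W\in\mathcal W}\{\langle S,W\rangle+\Psi_\epsilon(W)\}.$$
The expectation is a one-dimensional integral, and nothing is sampled.

Start from $S_1=0$. In round $t$, let $\epsilon_t$ maximize $\Phi_\epsilon(S_t)$ over $\epsilon>0$, and let $W_t$ attain the minimum in $\Phi_{\epsilon_t}(S_t)$. With $\overline W_t=\frac12(W_t+W_t^{1/p})$, set
$$P^{(t)}=I-\frac{d-k}{\operatorname{Tr}\overline W_t}\,\overline W_t,\qquad S_{t+1}=S_t+\frac\eta2\big(\nabla f_{x_t}(W_t)+\nabla h_{x_t}(W_t)\big).\tag{3}$$
Since $W_t\preceq\overline W_t\preceq I$, we have $P^{(t)}\in\mathcal C$. The next lemma shows that passing to $W_t^{1/p}$ frees enough trace.

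**Lemma 4.1.** *The maximizer $\epsilon_t$ exists. Moreover $\epsilon_t\le1$, $\;0\prec W_t\prec I$, and*
$$\operatorname{Tr}\big(W_t^{1/p}-W_t\big)\ge\delta d\,\epsilon_t .$$

**Theorem 4.2** (Bounded regret). *Let $p\in(1,2]$ and $\eta=\delta/576$. For every stream and every $T$, the updates (3) satisfy*
$$R_p(T)\le\frac{864\,k}{\delta^2}\Big(\log\frac dk+\frac3\delta\Big).$$

The algorithm does not need to know $T$. For $p=2$, its prediction depends on the data only through $\sum_{s<t}x_sx_s^\top$. Larger exponents reduce to this case.

**Corollary 4.3** (Higher powers). *Let $p>2$. Run (2) or (3) with exponent $2$ on the points $x_t'=\|x_t-P^{(t)}x_t\|^{(p-2)/2}x_t$. Then $R_p(T)$ is at most $p/2$ times the corresponding bound for exponent $2$.*

**Per-iteration cost.** The regularizers are orthogonally invariant, so $W_t$ commutes with $S_t$. A round takes one eigendecomposition, which costs $O(d^3)$, together with scalar searches for the eigenvalues, the trace multiplier and $\epsilon_t$. The last search is a concave maximization in $\log\epsilon$. We assume exact arithmetic throughout.

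## 5. Lower Bounds

**Theorem 5.1** (Lower bound). *Let $d\ge2k$ and $T\ge k$. For every $p\ge1$ there is $c_p>0$ such that*
$$\mathcal R_p(d,k,T)\ge c_p\,k\log\Big(1+\frac{\min\{d,T\}}k\Big).\tag{4}$$
*There is an absolute constant $c>0$ such that, for $p\in[1,2]$ and $\tau=\max\{\delta,\sqrt{k/T}\}$,*
$$\mathcal R_p(d,k,T)\ge c\,\frac k\tau\log\Big(1+\frac{\min\{d,\tau^2T\}}k\Big).\tag{5}$$

Letting $T\to\infty$ in (5) shows that any horizon-free bound must grow at least like $1/(p-1)$ as $p\to1$.

The proof uses only that the learner's loss on a basis vector $e_i$ is at least $(1-P_{ii})^p$. A projection has loss $(1-P_{ii})^{p/2}\ge1-P_{ii}$ when $p\le2$. So the bound $\Omega(\sqrt{kT})$ for exponent $1$ applies, for all $p\le2$, to learners that output rank-$k$ projections. For $p=2$ this is the known bound of Nie et al. (2016).

When $0<p<1$, deterministic learners have linear regret. The adversary plays some $e_i$ with $i\le2k$ and $P^{(t)}_{ii}\le\frac12$. The learner pays at least $2^{-p}T$, while some coordinate subspace pays at most $T/2$. For deterministic learners, the robust loss $p=1$ is therefore exactly the boundary between linear and bounded regret.

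## 6. Learning from Noisy and Stochastic Data

In this section, $B$ denotes the regret bound of whichever algorithm above is used. For $p>1$ and $T\ge k$, the better choice gives $B=O_p\big(k\log(1+\min\{d,T\}/k)\big)$.

**Online Setting.** Let $x_1,x_2,\dots$ be fixed clean points. The learner sees only $\tilde x_t=x_t+\zeta_t$. The $\zeta_t$ are independent, with mean zero and covariance $\sigma_t^2I$, and $\|\tilde x_t\|\le1$ almost surely. The noise levels are unknown and may vary.

**Corollary 6.1** (Denoising). *Run the algorithm for $p=2$ on the noisy points. For every $P\in\mathcal P_k$,*
$$\mathbb E\sum_{t=1}^T\|x_t-P^{(t)}\tilde x_t\|^2\le\mathbb E\sum_{t=1}^T\|x_t-P\tilde x_t\|^2+B .$$

Over an arbitrarily long stream, the total denoising error is thus at most $O(k\log(ed/k))$ above that of a subspace chosen with knowledge of the clean data.

**Stochastic Setting.** Now let $x,x_1,\dots,x_T$ be i.i.d. from any distribution on the unit ball.

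**Corollary 6.2** (Excess risk). *For $p\ge1$, the average $\bar P=\frac1T\sum_tP^{(t)}\in\mathcal C$ satisfies*
$$\mathbb E\|x-\bar Px\|^p\le\min_{P\in\mathcal P_k}\mathbb E\|x-Px\|^p+B/T .$$

For $p>1$ this is a $1/T$ rate with no assumption on the spectrum. The corresponding rates for the empirical PCA projection depend on eigenvalue gaps (Reiß & Wahl, 2020).

## 7. Discussion

We have determined the minimax regret of unrounded streaming PCA for every fixed $p\ge1$ and $k\le d/2$. Some gaps remain. Our upper bounds hold for $k>d/2$, but we do not claim they are tight there. As $p\to1$, the best horizon-free bound grows at a rate between $(p-1)^{-1}$ and $(p-1)^{-3}$. The numerical constants are large and have not been optimized, and we report no experiments.

The other models of Marinov et al. (2018) raise further questions. With partial observations, the variance of the gradient estimate is no longer controlled by $v_x(W)$, and we do not know how many entries per point suffice for bounded regret. It would also be interesting to know whether the factor $\sqrt T$ can be removed from their bound against shifting subspaces.

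## Appendix

We use three standard facts (Bhatia, 1997).

- For $1\le\kappa\le2$, the map $W\mapsto W^\kappa$ is operator convex on positive semidefinite matrices.
- In an eigenbasis of $W\succ0$, its derivative multiplies entry $(i,j)$ by the divided difference $(w_i^\kappa-w_j^\kappa)/(w_i-w_j)$.
- For symmetric $A$ and $B$, $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ (Golden–Thompson).

When a round is fixed, we drop the index $t$ and work in an eigenbasis of $W$. The eigenvalues are $w_1\le\dots\le w_d$, and $x_i$ denotes the $i$-th coordinate of $x$ in this basis. We abbreviate $v=v_x(W)$, $h=h_x(W)\le1$ and $\kappa=2/p=2-2\delta$. We write $i\wedge j$ and $i\vee j$ for the minimum and maximum.

### A. The surrogates

**Proof of Lemma 2.2.** We have $f_x(W)=\rho(\|Wx\|)+\mu\,x^\top Wx$ with $\rho(r)=r^p-\mu r^2$. On $(0,1]$,
$$\rho'(r)=r(pr^{p-2}-2\mu)\ge0,\qquad \rho''(r)=p(p-1)(r^{p-2}-1)\ge0 .$$
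So $f_x$ is convex, and (1) is a subgradient.

The function $x^\top W^\kappa x$ is convex, nonnegative and homogeneous of degree $\kappa$. Hence $h_x(W)=(x^\top W^\kappa x)^{1/\kappa}$ is the gauge of a convex set, and is convex. This is a special case of Carlen & Lieb (2008).

If $W$ is a projection, then $W(I-W)=0$ and $W^{1/p}=W$. ∎

**Lemma A.1.** *Let $G=\nabla f_x(W)$, or let $W\succ0$ and $G=\frac12(\nabla f_x(W)+\nabla h_x(W))$. For all $\alpha_1,\dots,\alpha_d\ge0$,*
$$\sum_{i,j}\alpha_{i\wedge j}G_{ij}^2\le18\sum_i\alpha_ix_i^2,\qquad \sum_{i,j}\alpha_{i\wedge j}\,w_{i\vee j}\,G_{ij}^2\le18\,h^{2\delta}\sum_i\alpha_ix_i^2,\tag{6}$$
*with the convention $h^0=1$. In particular $\|G\|_F^2\le18$.*

*Proof.* Assume $x\ne0$, since otherwise $G=0$. As $G$ is symmetric, it suffices to find a nonnegative vector $b$ with
$$|G_{ij}|\le|x_i|\,b_j\ \ (i\le j),\qquad\|b\|\le3,\qquad\|W^{1/2}b\|\le3h^\delta .$$
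These conditions are preserved by averaging, so we treat the two gradients separately. Since $\sum_jx_j^2\le1$, Hölder's inequality gives
$$\sum_jx_j^2w_j^r\le h^r\qquad(0\le r\le\kappa).\tag{7}$$

For $\nabla f_x$, take $b_j=|x_j|(1+2\|y\|^{p-2}w_j)$, or $b_j=|x_j|$ if $y=Wx=0$. The entrywise bound follows from (1), because $0\le p\|y\|^{p-2}-2\mu\le2\|y\|^{p-2}$ and $\mu\le1$. We have $\|y\|^p\le h$, so $\|y\|^{p-1}\le h^\delta$. Therefore $\|b\|\le1+2h^\delta\le3$. By (7) with $r=1$,
$$\|W^{1/2}b\|\le h^{1/2}+2h^\delta\le3h^\delta.$$

For $\nabla h_x$, entry $(i,j)$ equals $\kappa^{-1}h^{1-\kappa}x_ix_j$ times a divided difference, which lies in $[0,\kappa w_j^{\kappa-1}]$ for $i\le j$. Take $b_j=|x_j|(w_j/h)^{\kappa-1}$. By (7) with $r=2\kappa-2$, we get $\|b\|\le1$. Since $2\kappa-1\ge\kappa$,
$$\|W^{1/2}b\|^2\le h^{2-2\kappa}\sum_jx_j^2w_j^\kappa=h^{2-\kappa}=h^{2\delta}.\qquad∎$$

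### B. One step of the updates

Let $D_{\rm ent}$ and $D_{\rm ld}$ be the Bregman divergences of $\operatorname{Tr}(A\log A)$ and $-\log\det A$. The following estimates are standard.

**Lemma B.1.** *Let $A\succ0$ and let $X$ be symmetric.*

*(i) If $\|X\|_F\le1$ and $A'\succeq0$, then $\langle X,A'-A\rangle-D_{\rm ent}(A',A)\le\operatorname{Tr}(AX^2)$.*

*(ii) If $Y=A^{1/2}XA^{1/2}$ has $\|Y\|_F\le\frac12$ and $A'\succ0$, then $\langle X,A'-A\rangle-D_{\rm ld}(A',A)\le\|Y\|_F^2$.*

*Proof.* In (i), the left side is maximized at $A'=e^{\log A+X}$. By Golden–Thompson, the maximum is at most $\operatorname{Tr}[A(e^X-I-X)]$. Now use $e^u-1-u\le u^2$ for $|u|\le1$.

In (ii), the maximizer is $A^{1/2}(I-Y)^{-1}A^{1/2}$, and the maximum is $-\log\det(I-Y)-\operatorname{Tr}Y$. Now use $-\log(1-u)-u\le u^2$ for $|u|\le\frac12$. ∎

Let $\Psi$ be any convex regularizer. Suppose that $\Phi(S)=\min_{W'\in\mathcal W}\{\langle S,W'\rangle+\Psi(W')\}$ is attained at a point $W$ where $\Psi$ is differentiable. First-order optimality gives $\langle S,W'\rangle+\Psi(W')\ge\Phi(S)+D_\Psi(W',W)$ for all $W'\in\mathcal W$. Hence
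$$\Phi(S+\eta G)\ge\Phi(S)+\eta\langle G,W\rangle-\Delta,\qquad \Delta=\sup_{W'\in\mathcal W}\{\eta\langle G,W-W'\rangle-D_\Psi(W',W)\}.\tag{8}$$

To bound $\Delta$, we divide $G$ between the two parts of the regularizer. Let $L=\{i:w_i<\frac12\}$. Let $G'$ keep the entries of $G$ with $i,j\notin L$, and let $G''=G-G'$. Then $G''$ is supported on the entries with $i\wedge j\in L$. Put
$$v_-=\sum_{i\in L}w_ix_i^2,\qquad v_+=\sum_{i\notin L}(1-w_i)x_i^2,\qquad\text{so that}\quad v_-+v_+\le2v .$$
By (6),
$$\operatorname{Tr}\big[(I-W)G'^2\big]\le\sum_{i,j}(1-w_{i\wedge j})(G'_{ij})^2\le18v_+.\tag{9}$$
Both algorithms have $\eta\le1/144$. Thus $\|\eta G'\|_F\le1$ and $72\eta^2\le\frac14$.

### C. Proof of Theorem 3.1

Let $G=\nabla f_x(W)$. Apply Lemma B.1(i) with $A=I-W+\lambda I$ and $X=\eta G'$. By (9), this part of $\Delta$ is at most $\eta^2(18v_++\lambda\|G'\|_F^2)$.

Apply Lemma B.1(ii) with $A=W+\lambda I$ and $X=-\eta G''$. This is allowed because $\|Y\|_F^2\le4\eta^2\|G\|_F^2\le72\eta^2$. By (6),
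$$\|Y\|_F^2\le2\eta^2\sum_{i,j}(w_{i\wedge j}+\lambda)(G''_{ij})^2\le\eta^2\big(36v_-+2\lambda\|G''\|_F^2\big).$$
Adding the two parts gives $\Delta\le\eta^2(72v+36\lambda)$.

Let $Q=I-P$ for an optimal competitor $P$. We can write $\Psi(W)=\sum_i\psi(1-w_i)$ with the convex function
$$\psi(u)=(u+\lambda)\log(u+\lambda)-\log(1-u+\lambda).$$
Then $\Psi(W)\ge d\psi(0)+k\psi'(0)$ on $\mathcal W$, so
$$\Psi(Q)-\Phi(0)\le k\big(\psi(1)-\psi(0)-\psi'(0)\big)\le k(2+\lambda)\log(1+1/\lambda)\le3k\log(1+1/\lambda).$$

By Lemma 2.2, the regret in round $t$ is at most $\langle G_t,W_t-Q\rangle-\mu v_t$. Sum (8) over $t$ and use $\Phi(S_{T+1})\le\langle S_{T+1},Q\rangle+\Psi(Q)$. This gives
$$R_p(T)\le\frac{3k}\eta\log(1+1/\lambda)+36\eta\lambda T+(72\eta-\mu)\sum_tv_t .$$
The first term is $432\frac k\tau\log(1+1/\lambda)$, and the second is $k/(4\tau)$. If $\tau=\delta$, the third term is nonpositive. Otherwise $\tau^2T=k$, and since $v_t\le\frac14$, it is at most $\tau T/8=k/(8\tau)$. Finally, $\frac14+\frac18\le\log2\le\log(1+1/\lambda)$. ∎

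### D. Proofs for Section 4

**Proof of Lemma 4.1.** Since $\mathbb E|\log\xi|=1/\delta$ is finite, $\Psi_\epsilon(W)$ is jointly continuous on $(0,\infty)\times\mathcal W$. It is strictly convex in $W$, so the minimizer is unique.

Let $W^\circ=(1-k/d)I$. If $W$ has an eigenvalue $0$ or $1$, the derivative of $\Psi_\epsilon$ in the direction $W^\circ-W$ is $-\infty$. For the eigenvalue $1$ this comes from the entropy, and for the eigenvalue $0$ it comes from $\mathbb E[1/\xi]=\infty$. So the minimizer satisfies $0\prec W\prec I$.

Each term of $\Psi_\epsilon$ is concave in $\log\epsilon$, and hence so is $\Phi_\epsilon(S)$. Also $\Phi_\epsilon(S)\le\langle S,W^\circ\rangle+\Psi_\epsilon(W^\circ)$, which tends to $-\infty$ as $\epsilon\to0$ or $\epsilon\to\infty$. So a maximizer $\epsilon$ exists.

The partial derivative $\partial_\epsilon\Psi_\epsilon(W)$ is jointly continuous and the minimizer is unique. By Danskin's envelope theorem, $\partial_\epsilon\Phi_\epsilon(S)$ equals $\partial_\epsilon\Psi_\epsilon$ evaluated at the minimizer. At the maximizing $\epsilon$ it vanishes, which gives
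$$2k\Big(\frac\epsilon{\epsilon_0}\Big)^a=k-\sum_{i=1}^d\mathbb E\frac{\epsilon\xi}{w_i+\epsilon\xi}\le\sum_{i\le k}\mathbb E\frac{w_i}{w_i+\epsilon\xi}\le2\sum_{i\le k}\Big(\frac{w_i}\epsilon\Big)^{\delta/2}.$$
The last step uses $u/(1+u)\le u^{\delta/2}$ and $\mathbb E\,\xi^{-\delta/2}=2$. Since $a=(p-1)\delta/2$, we obtain
$$\frac1k\sum_{i\le k}w_i^{\delta/2}\ge\big(\epsilon^p\epsilon_0^{1-p}\big)^{\delta/2}.$$
As $1/p\ge\delta/2$, the power mean inequality gives
$$\sum_{i\le k}w_i^{1/p}\ge k\,\epsilon\,\epsilon_0^{-\delta}=d\epsilon .$$
In particular $\epsilon\le k/d\le1$.

The trace constraint gives $\sum_{i>k}(1-w_i)=\sum_{i\le k}w_i$. Therefore
$$\sum_{i>k}w_i^{1/p}(1-w_i)\ge w_k^{1/p}\sum_{i\le k}w_i\ge\sum_{i\le k}w_i^{1/p}w_i .$$
Using $1-w^\delta\ge\delta(1-w)$, we conclude that
$$\operatorname{Tr}(W^{1/p}-W)=\sum_iw_i^{1/p}(1-w_i^\delta)\ge\delta\sum_iw_i^{1/p}(1-w_i)\ge\delta\sum_{i\le k}w_i^{1/p}\ge\delta d\epsilon.\qquad∎$$

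**Proof of Theorem 4.2.** Fix a round. Let $g=\frac12(f_x+h_x)$, $G=\nabla g(W)$ and $\epsilon=\epsilon_t$.

*Step 1: the learner pays less than the surrogate.* By Lemma 4.1,
$$\frac{d-k}{\operatorname{Tr}\overline W}\le\frac1{1+\delta\epsilon/2}\le1-\frac{\delta\epsilon}4 .$$
Convexity of $\|\cdot\|^p$ gives $\|\overline Wx\|^p\le\frac12(\|Wx\|^p+h)$. Since $\mu\ge\delta/2$,
$$\|x-P^{(t)}x\|^p\le\Big(1-\frac{\delta\epsilon}4\Big)\frac{\|Wx\|^p+h}2\le g(W)-\frac\delta4\Big(v+\frac{\epsilon h}2\Big).\tag{10}$$

*Step 2: the saving covers $\Delta$.* The divergence of $\Psi_\epsilon$ is
$$D_{\rm ent}(I-W',I-W)+\mathbb E_\xi\,D_{\rm ld}(W'+\epsilon\xi I,\,W+\epsilon\xi I).$$
By Lemma B.1(i) and (9), the entropy and $G'$ contribute at most $18\eta^2v_+$ to $\Delta$.

We divide $G''$ among the log-determinants. Let
$$\pi_i=\Pr(\epsilon\xi\le w_i)=\min\{1,(w_i/\epsilon)^\delta\},\qquad G^\xi_{ij}=G''_{ij}\,\frac{\mathbf 1[\epsilon\xi\le w_{i\wedge j}]}{\pi_{i\wedge j}} .$$
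Then $\mathbb E\,G^\xi=G''$. With $A_\xi=W+\epsilon\xi I$,
$$N(\xi):=\big\|A_\xi^{1/2}G^\xi A_\xi^{1/2}\big\|_F^2\le4\sum_{i,j}w_iw_j\,(G''_{ij})^2\,\frac{\mathbf 1[\epsilon\xi\le w_{i\wedge j}]}{\pi_{i\wedge j}^2}.$$
Since $\epsilon\le1$ and $\delta\le\frac12$, we have $w_i/\pi_i^2=\max\{w_i,w_i^{1-2\delta}\epsilon^{2\delta}\}\le1$. So $N(\xi)\le72$ for every $\xi$, and Lemma B.1(ii) applies with $A=A_\xi$ and $X=-\eta G^\xi$. Averaging over $\xi$, the log-determinants and $G''$ contribute at most $\eta^2\,\mathbb EN(\xi)$ to $\Delta$.

For each $i$,
$$h^{2\delta}\,\frac{w_i}{\pi_i}\le\max\big\{w_i,\ w_i^{1-\delta}(\epsilon h^2)^\delta\big\}\le w_i+\epsilon h .$$
The second inequality in (6) now gives
$$\mathbb EN(\xi)\le4\sum_{i,j}\frac{w_{i\wedge j}}{\pi_{i\wedge j}}\,w_{i\vee j}\,(G''_{ij})^2\le72\,h^{2\delta}\sum_{i\in L}\frac{w_i}{\pi_i}x_i^2\le72(v_-+\epsilon h).$$
Hence $\Delta\le144\eta^2(v+\epsilon h/2)$. Because $144\eta=\delta/4$, inequality (10) yields
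$$\|x-P^{(t)}x\|^p\le g(W)-\Delta/\eta.\tag{11}$$

*Step 3: summation.* Let $Q=I-P$ for an optimal competitor $P$, and let $\Phi^*(S)=\max_\epsilon\Phi_\epsilon(S)$. Then $\Phi^*(S_t)=\Phi_{\epsilon_t}(S_t)$ and $\Phi^*(S_{t+1})\ge\Phi_{\epsilon_t}(S_{t+1})$. By (11), Lemma 2.2 and (8),
$$\eta\big(\|x_t-P^{(t)}x_t\|^p-\|Qx_t\|^p\big)\le\eta\langle G_t,W_t-Q\rangle-\Delta_t\le\Phi^*(S_{t+1})-\Phi^*(S_t)-\eta\langle G_t,Q\rangle .$$
Summing over $t$,
$$\eta R_p(T)\le\Phi^*(S_{T+1})-\langle S_{T+1},Q\rangle-\Phi^*(0)\le\sup_\epsilon\Psi_\epsilon(Q)-\min_{W\in\mathcal W}\Psi_{\epsilon_0}(W).$$

The matrix $Q$ has $k$ eigenvalues equal to $0$, and the rest equal to $1$. The terms $k\log\epsilon$ therefore cancel, and $\Psi_\epsilon(Q)\le-k\,\mathbb E\log\xi=k/\delta$ for every $\epsilon$.

On $\mathcal W$, the entropy term is at least $-k\log(d/k)$. Also
$$\log\det(W+\epsilon_0\xi I)\le\operatorname{Tr}(W+\epsilon_0I)-d=d\epsilon_0-k\le0.$$
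Finally, $k\log\epsilon_0=-\frac k\delta\log\frac dk$ and $2k/a\le4k/\delta^2$. Thus
$$\eta R_p(T)\le k\Big(1+\frac1\delta\Big)\log\frac dk+\frac k\delta+\frac{4k}{\delta^2}\le\frac{3k}{2\delta}\Big(\log\frac dk+\frac3\delta\Big).$$
Dividing by $\eta=\delta/576$ finishes the proof. ∎

**Proof of Corollary 4.3.** We have $\|x_t'\|\le1$, and $x_t'$ can be computed once $x_t$ is seen. By convexity of $u\mapsto u^{p/2}$, for every $P\in\mathcal P_k$,
$$\|x_t-P^{(t)}x_t\|^p-\|x_t-Px_t\|^p\le\frac p2\big(\|x_t'-P^{(t)}x_t'\|^2-\|x_t'-Px_t'\|^2\big).$$
Sum over $t$. The bounds for exponent $2$ hold for every sequence, including $(x_t')$. ∎

### E. Proof of Theorem 5.1

We use random streams of standard basis vectors, drawn independently of the learner and padded with zeros to length $T$. On a nonzero round, call one minus the loss the *gain*.

Suppose that, given the past, $i$ is uniform on a set of $n\ge k$ coordinates. For every $P\in\mathcal C$, Jensen's inequality gives
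$$\mathbb E\|e_i-Pe_i\|^p\ge\mathbb E(1-P_{ii})^p\ge(1-k/n)^p\ge1-pk/n.\tag{12}$$

*One phase.* Draw $k$ of the first $2k$ coordinates without replacement. The best subspace has loss $0$. On at least $k/2$ of the rounds, at least $3k/2$ coordinates remain to be drawn from. By (12), the expected regret is at least $3^{-p}k/2$.

*Nested phases.* Let $m=\lceil2p\rceil+1$ and $J=\lfloor\log_m(\min\{d,T\}/k)\rfloor$. Start with $km^J$ active coordinates. In a phase with $n$ active coordinates, draw $n/m$ of them without replacement, and keep only those active. The $J$ phases take at most $km^J\le T$ rounds and leave $k$ coordinates.

The span of these $k$ coordinates gains $k$ in each phase. By (12), the learner's expected gain in a phase is at most
$$\frac nm\cdot\frac{pk}{n-n/m}=\frac{pk}{m-1}\le\frac k2 .$$
So the expected regret is at least $kJ/2$.

The larger of these two bounds proves (4), with $c_p$ bounded below on $[1,2]$. It also proves (5) when $\tau\ge1/32$, because $\tau\le1$.

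*A tournament.* Suppose now that $p\in[1,2]$ and $\tau<1/32$. We adapt the usual halving construction for prediction with experts. Put
$$K=\frac{\min\{d,\tau^2T\}}k\ge1,\qquad J=\max\{1,\lfloor\log_2K\rfloor\},\qquad M=\Big\lfloor\frac1{256\tau^2}\Big\rfloor .$$
Then $k2^J\le d$ and $\sqrt M\ge1/(32\tau)$. Since $p-1\le2\tau$, we also have $(p-1)\sqrt M\le\frac18$.

Arrange $k2^J$ coordinates in $k$ knockout brackets of depth $J$. In a phase with $n$ active coordinates, draw $nM$ of them independently and uniformly. From each pair of opponents, keep the one drawn more often in this phase, breaking ties by bracket position. The total number of rounds is at most $2^{J+1}kM\le4KkM\le T$.

Let $Z$ be the difference of the two counts in a fixed pair. Then $\mathbb EZ^2=2M$ and $\mathbb EZ^4\le2M+12M^2\le14M^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac34\sqrt M .$$
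So the winner of a fixed pair has expected count $M+\frac12\mathbb E|Z|\ge M+\frac38\sqrt M$.

View each draw as a draw of a bracket position. The later phases determine which pair supplies a bracket's champion, and they are independent of the current phase. The span of the $k$ champions therefore has expected gain at least $k(M+\frac38\sqrt M)$ in each phase. By (12), the learner's expected gain in a phase is at most $pkM$. The expected regret is at least
$$Jk\Big(\frac38\sqrt M-(p-1)M\Big)\ge\frac{Jk\sqrt M}4\ge\frac{Jk}{128\,\tau}.$$
Since $J\ge\frac12\log(1+K)$, this proves (5). ∎

### F. Proofs for Section 6

**Proof of Corollary 6.1.** For fixed $P\in\mathcal C$, expanding the squares gives
$$\mathbb E\|x_t-P\tilde x_t\|^2=\|x_t-Px_t\|^2+\sigma_t^2\operatorname{Tr}P^2=\mathbb E\|\tilde x_t-P\tilde x_t\|^2+(2k-d)\sigma_t^2 .$$
This is the identity behind the $C_p$ statistic of Mallows (1973). It also holds for $P^{(t)}$ conditionally on the past, since $P^{(t)}$ is independent of $\zeta_t$. The last term is the same for learner and competitor. So the expected excess denoising error equals the expected regret against $P$ on $(\tilde x_t)$, which is at most $B$. ∎

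**Proof of Corollary 6.2.** The loss is convex in $P$, and $P^{(t)}$ is independent of $x_t$. Hence, for every $P\in\mathcal P_k$,
$$\mathbb E\|x-\bar Px\|^p\le\frac1T\sum_t\mathbb E\|x_t-P^{(t)}x_t\|^p\le\mathbb E\|x-Px\|^p+\frac BT.\qquad∎$$
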